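# How Many Latent Confounders Can Doubly Robust Inference Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many unobserved confounders a causal latent factor model with $N$ units and $M$ outcomes can contain before root-$N$ estimation of outcome-specific average treatment effects becomes impossible. The setting has overlap, bounded means, independent subGaussian noise, and $r$ factors with incoherent loadings and arbitrary strength. Error is averaged over outcomes. When $M$ grows at least as a power of $N$, root-$N$ estimation is possible if and only if $r=O(\sqrt{\min\{N,M\}})$. A doubly robust estimator attains this threshold, which for $M\ll N$ lies beyond the usual product-rate condition. If the factors instead have bounded norms and unlimited dimension, root-$N$ estimation is possible if and only if $M=\Omega(N)$.

## 1. Introduction

This paper studies the limits of using many outcomes to remove unobserved confounding. Abadie, Agarwal, Dwivedi and Shah (2024), henceforth AADS, show that this can be done when propensities and mean potential outcomes follow factor models. With $N$ units, $M\gg\sqrt N$ outcomes and a fixed number of strong factors, their doubly robust estimator is asymptotically normal at the rate $N^{-1/2}$.

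Their leading example is a retailer that targets discounts at customers across product categories. A retailer that records more categories is also likely to encounter more customer traits, many of which have only a slight influence on discounts and purchases. Such a trait can be too weak to detect and still bias the estimated effect. The question is how many of them can be tolerated.

The general theorem of AADS suggests one answer. It requires the product of two matrix estimation errors to be $o(N^{-1/2})$. The usual error for a matrix of rank $r$ is $\sqrt{r/\min\{N,M\}}$ (Koltchinskii, Lounici and Tsybakov, 2011), which leads to the condition
$$r=o\big(\min\{N,M\}/\sqrt N\big). \tag{1}$$

We find the exact threshold under overlap, bounded means and independent subGaussian noise. Factors may be arbitrarily weak, and absolute error is averaged over outcomes. There are three findings.

1. With incoherent loadings and $M$ at least a power of $N$, root-$N$ estimation is possible if and only if $r=O(\sqrt{\min\{N,M\}})$. For example, when $M=N^{2/3}$, condition (1) stops at $N^{1/6}$ confounders, whereas the threshold is $N^{1/3}$.
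2. If the factors have bounded norms and unlimited dimension, root-$N$ estimation is possible if and only if $M=\Omega(N)$. For $\sqrt N\le M\le N$, the minimax error is $(NM)^{-1/4}$ up to a squared logarithm.
3. The improvement over (1) is lost if independence across outcomes is relaxed to the weak dependence that AADS allow. For $r\ge4$, root-$N$ estimation then requires $r=O(\min\{N,M\}/\sqrt N)$.

The closest lower bounds are those of Zhu (2019), who studies matrix entries and a common regression coefficient without assuming strong factors. Armstrong, Weidner and Zeleneev (2022) give inference for such a coefficient that is robust to weak factors. Freeman and Weidner (2023) and Juodis and Weidner (2026) let the number of estimated factors grow in pooled regressions. Feng (2020) develops causal inference with latent confounders of fixed dimension. To our knowledge, no earlier work gives the threshold on the number of confounders for outcome-specific, heterogeneous effects.

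Several tools come from elsewhere. That a weak spike cannot be reliably detected is well known (Onatski, Moreira and Hallin, 2013). One term of the lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The estimator adapts the double cross-fitting of Newey and Robins (2018) to splits of the outcomes. Its subspace step addresses the problem of heteroskedastic PCA (Cai et al., 2021; Zhang, Cai and Wu, 2022). That step combines the relaxation of Vu et al. (2013) with a diagonal-fitting argument of Saunderson et al. (2012); Li and Shkolnik (2024) study a related program.

**Terminology and notation.** Write $[n]=\{1,\dots,n\}$. For a matrix $G$, the symbols $\|G\|$, $\|G\|_F$, $\|G\|_*$ and $\|G\|_{2,\infty}$ denote the operator, Frobenius, nuclear and largest row norms. The matrix $G_S$ keeps the rows in $S$, and $G_{\cdot,S}$ keeps the columns in $S$. Projectors are orthogonal. The constants $c,C>0$ may change between lines. They depend only on quantities declared fixed.

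## 2. Setup

### 2.1. Data

The model is that of AADS. For unit $i\in[N]$ and outcome $j\in[M]$, the treatment is $a_{ij}\sim\mathrm{Bernoulli}(p_{ij})$. The potential outcomes are
$$y^{(a)}_{ij}=\theta^{(a)}_{ij}+\varepsilon^{(a)}_{ij},\qquad a\in\{0,1\}.$$
We observe $A=(a_{ij})$ and $y_{ij}=y_{ij}^{(a_{ij})}$. The matrices $P=(p_{ij})$ and $\Theta^{(a)}=(\theta^{(a)}_{ij})$ are unknown and nonrandom.

### 2.2. Estimand and risk

The effect on outcome $j$ is
$$\mathrm{ATE}_j=\frac1N\sum_{i\in[N]}\big(\theta^{(1)}_{ij}-\theta^{(0)}_{ij}\big).$$
The minimax risk over a class $\mathcal M$ of models is
$$\mathfrak R(\mathcal M)=\inf_{\widehat{\mathrm{ATE}}}\ \sup_{\mathcal M}\ \frac1M\sum_{j\in[M]}\mathbb E\big|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big|,$$
where estimators may be randomized. All classes below are invariant under permutations of the outcomes. A lower bound on $\mathfrak R$ therefore also applies to any single prespecified outcome.

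## 3. Estimation

The estimator has the usual doubly robust form. Its two nuisance estimates use disjoint sets of outcomes, so its bias is a product of their biases. When $M\ll N$, those biases can be much smaller than the total estimation errors.

### 3.1. Subspace estimation

For $n\times m$ matrices $X,X'$ and $0<h\le1/12$, define $\texttt{Flat-PCA}(X,X',h)$ as follows. Compute
$$\widehat Q\in\arg\max\big\{\operatorname{tr}(QX^\top X'):\ 0\preceq Q\preceq I,\ \ Q_{jj}=2h\text{ for all }j\big\}.$$
Return the projector onto the eigenvectors of $\widehat Q$ with eigenvalue at least $1/2$. Because the diagonal of $Q$ is fixed, unknown noise variances on the diagonal of $X^\top X'$ do not affect the solution.

### 3.2. Nuisance estimates

The inputs are the quantities $\lambda$ and $r$ from Section 4.1 and a fixed integer $K\ge1$. Put $h=r/M$ and $q=1/(2K+1)$. Independently and uniformly, assign each unit to one of $\mathcal R_1,\mathcal R_2,\mathcal R_3$, and each outcome to one of $\mathcal C_0,\dots,\mathcal C_{2K}$.

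1. Let $\widehat\Pi=\texttt{Flat-PCA}(A_{\mathcal R_1},A_{\mathcal R_1},h)$. Write $\widehat\Pi=\widehat V\widehat V^\top$ with $\widehat V^\top\widehat V=I$. For $l\in[2K]$, put
$$G_l=\widehat V_{\mathcal C_l}\big(\widehat V_{\mathcal C_l}^\top\widehat V_{\mathcal C_l}\big)^{-1}\widehat V^\top$$
if $\widehat V_{\mathcal C_l}^\top\widehat V_{\mathcal C_l}\succeq(q/4)I$, and $G_l=0$ otherwise. Let $\widehat p^{[l]}_{ij}$ be the $(i,j)$ entry of $A_{\cdot,\mathcal C_l}G_l$, truncated to $[\lambda/2,1-\lambda/2]$.

2. Define the corrected reciprocal
$$W(x_1,\dots,x_K)=\frac1{x_1}\sum_{m=1}^K\prod_{l=2}^m\Big(1-\frac{x_l}{x_1}\Big).$$
For $j\in\mathcal C_0$, put $\widetilde w_{ij}=W(\widehat p^{[1]}_{ij},\dots,\widehat p^{[K]}_{ij})$ and $\widehat w_{ij}=W(\widehat p^{[K+1]}_{ij},\dots,\widehat p^{[2K]}_{ij})$.

3. For $j\in\mathcal C_0$, put $X_{ij}=\widetilde w_{ij}a_{ij}y_{ij}$ and $X'_{ij}=\widehat w_{ij}a_{ij}y_{ij}$. Let $\widetilde\Pi=\texttt{Flat-PCA}(X_{\mathcal R_2},X'_{\mathcal R_2},4h/q)$.

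4. For $(i,j)\in\mathcal R_3\times\mathcal C_0$, return
$$\widehat w^{(1)}_{ij}=\widehat w_{ij},\qquad \widehat\theta^{(1)}_{ij}=\frac{1}{1-\widetilde\Pi_{jj}}\sum_{k\in\mathcal C_0\setminus\{j\}}X_{ik}\widetilde\Pi_{kj}.$$

Cycling the labels of the two partitions gives estimates for every $(i,j)$. To obtain $\widehat w^{(0)}_{ij}$ and $\widehat\theta^{(0)}_{ij}$, repeat Steps 2–4 with $1-a_{ij}$ and $1-\widehat p^{[l]}_{ij}$.

### 3.3. Doubly robust estimator

Let
$$\widehat z_{ij}=\widehat w^{(1)}_{ij}a_{ij}\big(y_{ij}-\widehat\theta^{(1)}_{ij}\big)-\widehat w^{(0)}_{ij}(1-a_{ij})\big(y_{ij}-\widehat\theta^{(0)}_{ij}\big).$$
The estimator and its variance estimate are
$$\widehat{\mathrm{ATE}}_j=\frac1N\sum_i\big(\widehat\theta^{(1)}_{ij}-\widehat\theta^{(0)}_{ij}+\widehat z_{ij}\big),\qquad \widehat\sigma_j^2=\frac1N\sum_i\widehat z_{ij}^2. \tag{2}$$

## 4. Main Results

### 4.1. Assumptions

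Fix $\lambda\in(0,1/4]$, $\bar\sigma\ge2$ and $\bar\gamma\ge1$.

**Assumption 1 (Overlap and bounded means).** For all $i,j,a$, we have $\lambda\le p_{ij}\le1-\lambda$ and $|\theta^{(a)}_{ij}|\le1$.

**Assumption 2 (Noise).**

(a) The pair $(\varepsilon^{(0)}_{ij},\varepsilon^{(1)}_{ij})$ is independent of $a_{ij}$. Its components have mean zero and subGaussian norm at most $\bar\sigma$.

(b) The triples $(a_{ij},\varepsilon^{(0)}_{ij},\varepsilon^{(1)}_{ij})$ are independent across $(i,j)$.

**Assumption 3 (Number of confounders).** For each $T\in\{P,\Theta^{(0)},\Theta^{(1)}\}$, there is an $M\times M$ projector $\Pi$ with
$$\max_j\Pi_{jj}\le r/M\qquad\text{and}\qquad\|T(I-\Pi)\|_F^2\le\rho NM.$$

Let $\mathcal M(r,\rho)$ be the class satisfying Assumptions 1–3, and write $\mathcal M(r)=\mathcal M(r,0)$. In $\mathcal M(r)$, each of the three matrices has rank at most $r$. Conversely, a matrix of rank $d$ whose row space has coherence $\mu$ satisfies the condition with $r=\mu d$. The factor assumptions of AADS give bounded $r$ and $\rho=0$. Assumption 3 places no lower bound on singular values.

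For confounders of unlimited dimension, define the factorization norm
$$\gamma_2(T)=\inf\{\|U\|_{2,\infty}\|V\|_{2,\infty}:T=UV^\top\}.$$
Let $\mathcal B$ be the class satisfying Assumptions 1 and 2 in which $\gamma_2(T)\le\bar\gamma$ for all three matrices. This class keeps the norm bounds in Assumption 7 of AADS and drops their rank and eigenvalue conditions.

### 4.2. Non-asymptotic bounds

The first result applies to every estimator.

**Theorem 1 (Lower Bound).** *Let $1\le r\le M$ and $r_*=\min\{r,(NM)^{1/4}\}$. Then*
$$\mathfrak R(\mathcal M(r))\ge c\left[\frac1{\sqrt N}+\min\Big\{1,\frac rN\Big\}+\frac1{\sqrt N}\Big(\frac{r_*}{\sqrt M}\Big)^{1/2}+\frac{r_*}{\sqrt{NM}\,\log^2(2r_*)}\right]. \tag{3}$$
*The same bound holds for $\mathfrak R(\mathcal B)$, with $r_*=(NM)^{1/4}$ and with $1/M$ as the second term.*

The proof is in Appendix B. The third term locates the threshold exactly when $M\ll N$. The fourth term alone would leave a logarithmic gap.

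For the upper bound, define the oracle errors
$$z_{ij}=\frac{a_{ij}\varepsilon^{(1)}_{ij}}{p_{ij}}-\frac{(1-a_{ij})\varepsilon^{(0)}_{ij}}{1-p_{ij}},\qquad \bar z_j=\frac1N\sum_i z_{ij}.$$
The quantity $\bar\sigma_j^2=N\operatorname{Var}(\bar z_j)\le C$ is the asymptotic variance in AADS.

**Theorem 2 (Upper Bound).** *Fix $K\ge1$. There is a constant $M_0$ such that, if $M\ge M_0$ and $1\le r\le M/\log^2M$, then for every model in $\mathcal M(r,\rho)$ the estimator (2) satisfies*
$$\frac1M\sum_j\mathbb E\big|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j-\bar z_j\big|\le C\,\mathrm{Err},$$
*where*
$$\mathrm{Err}=\frac r{\sqrt{NM}}+\frac rN+\Big(\frac rM\Big)^K+\rho .$$

The proof is in Appendix C. The product rate behind (1) is $r/M+r/N$. Theorem 2 replaces $r/M$ by $r/\sqrt{NM}+(r/M)^K$.

Within the range of Theorem 2, the two bounds on $\mathfrak R(\mathcal M(r))$ agree up to constants when $r\le N\le M$. They agree up to $\log^2(2r)$ when $r\le(NM)^{1/4}$ and $(r/M)^K\le N^{-1/2}$.

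### 4.3. Asymptotic thresholds

The next two corollaries are proved in Appendix D.

**Corollary 1 (Threshold for the Number of Confounders).** *Fix $\alpha>0$. Let $N\to\infty$ with $M\ge N^\alpha$ and $1\le r\le M$.*

*(a) $\mathfrak R(\mathcal M(r))=O(N^{-1/2})$ if and only if $r=O(\sqrt{\min\{N,M\}})$.*

*(b) Suppose $r=o(\sqrt{\min\{N,M\}})$ and fix $K>1/\alpha$. Take any sequence of models in $\mathcal M(r)$ with $\min_j\bar\sigma_j$ bounded away from zero. There are sets $\mathcal J_N$ of $(1-o(1))M$ outcomes such that, along any sequence $j\in\mathcal J_N$,*
$$\sqrt N\big(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j\big)/\widehat\sigma_j\xrightarrow{d}\mathcal N(0,1).$$

**Corollary 2 (Confounders of Unlimited Dimension).** *Fix $\alpha\in(0,1)$. For all sufficiently large $M$,*
$$c\Big[\frac1{\sqrt N}+\frac{(NM)^{-1/4}}{\log^2(NM)}+\frac1M\Big]\le\mathfrak R(\mathcal B)\le C\Big[\frac1{\sqrt N}+(NM)^{-1/4}+\frac1{M^{1-\alpha}}\Big].$$
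*Moreover, as $N\to\infty$, $\mathfrak R(\mathcal B)=O(N^{-1/2})$ if and only if $M=\Omega(N)$.*

### 4.4. Dependence across outcomes

AADS allow weak dependence across outcomes. Following their Assumptions 5 and 9, define $\mathcal W(r)\supseteq\mathcal M(r)$ by replacing Assumption 2(b) with two conditions:

- The noise is independent across units and across two nonempty blocks of outcomes.
- For all $i,j$, we have $\sum_{k\ne j}|\operatorname{Cov}(g_{ij},g_{ik})|\le1$, where $g$ is any of $a$, $ay$ and $(1-a)y$.

**Proposition 1 (Cost of Weak Dependence).** *For $4\le r\le M$, we have $\mathfrak R(\mathcal W(r))\ge c\,r/M$.*

The proof is in Appendix B.6. Together with the second term of (3), this shows that the order in (1) cannot be improved over $\mathcal W(r)$.

## 5. Hiding Confounders

This section describes the models behind the last two terms of (3). Let $u_{ik}$ and $v_{jk}$, for $k\in[d]$, be independent uniform signs. Given an amplitude $s$ and magnitudes $x_{jk}\in[0,1]$, put
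$$L_{ij}=s\sum_{k=1}^dx_{jk}u_{ik}v_{jk},\qquad \tau_j=s^2\sum_{k=1}^dx_{jk}^2.$$
Define
$$p_{ij}=\frac{1+L_{ij}}2,\qquad\theta^{(1)}_{ij}=\frac{1-L_{ij}}{4(1-\tau_j)},\qquad y^{(1)}_{ij}\sim\mathrm{Bernoulli}\big(\theta^{(1)}_{ij}\big),\qquad y^{(0)}_{ij}=0. \tag{4}$$
Given these matrices, all treatments and outcomes are independent.

After averaging over the signs, a single observation has the same law for every value of $\tau_j$. However, $\mathrm{ATE}_j$ is close to $1/(4(1-\tau_j))$. Information about $\tau_j$ must therefore come from dependence between observations.

Appendix B shows that changing one factor's magnitude in one column moves the law of the data by $O(s^4N\sqrt M)$, plus a remainder. Changing all $d$ magnitudes in that column remains hard to detect when $ds^4N\sqrt M$ is a small constant. The change moves $\mathrm{ATE}_j$ by order
$$ds^2\asymp N^{-1/2}\big(d/\sqrt M\big)^{1/2},$$
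which exceeds the parametric rate once $d\gg\sqrt M$.

## 6. Conclusion

Under Assumptions 1–3 with $\rho=0$ and polynomially many outcomes, root-$N$ estimation tolerates order $\sqrt{\min\{N,M\}}$ confounders and no more. The doubly robust formula reaches this limit when its nuisance estimates have small, separately controlled biases.

Three questions remain open. The upper bound averages over outcomes and does not cover every prespecified outcome. Above the threshold, when $M\ll N$, the bounds can differ by a squared logarithm, and by more if $r>(NM)^{1/4}$. Finally, the lower bounds use weak factors, so they do not determine the threshold under a lower bound on factor strength.

# Appendices

## A. Supporting Results

**Lemma 1 (Noise Gram matrix).** *Let $\zeta,\zeta'$ be $n\times m$ matrices. Suppose the pairs $(\zeta_{ij},\zeta'_{ij})$ are independent and centered, with subGaussian norms at most $C$. Then*
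$$\mathbb E\|\zeta^\top\zeta'-\mathbb E\zeta^\top\zeta'\|\le C(\sqrt{nm}+m).$$

*Proof.* For unit vectors $u,v$, the variable $u^\top(\zeta^\top\zeta'-\mathbb E\zeta^\top\zeta')v$ is a sum of $n$ independent centered subexponential variables. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{nt}+t)$ with probability at most $2e^{-t}$. The operator norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^m$ (Vershynin, 2018, Chapter 4). Take a union bound and integrate. ∎

**Lemma 2 (Random subsets).** *Let $G$ have rank at most $d$ and squared row norms at most $\beta$. Let $S$ contain each row independently with probability $q_0$.*

*(a) If $G^\top G=I$, then $G_S^\top G_S\succeq(q_0/4)I$ except with probability at most $de^{-q_0/(4\beta)}$.*

*(b) With the supremum taken over projectors,*
$$\mathbb E\sup_\Pi\Big\{\frac{q_0}2\|G\Pi\|_F^2-\|G_S\Pi\|_F^2\Big\}\le\beta d.$$

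*Proof.* We use the method of Ahlswede and Winter (2002). Let $g_i$ be the rows of $G$, and put $Y_i=(q_0/2-1\{i\in S\})g_ig_i^\top/\beta$, acting on the row space of $G$. For $t\in[0,1]$,
$$\mathbb Ee^{t(q_0/2-1\{i\in S\})}\le\exp\{q_0t/2-q_0(1-e^{-t})\}\le1.$$
Thus $\mathbb Ee^{Y_i}\preceq I$. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^Y\le d$ for $Y=\sum_iY_i$.

Part (a) follows from Markov's inequality. The supremum in (b) equals $\beta$ times the sum of the positive eigenvalues of $Y$, which is at most $\beta\operatorname{tr}e^Y$. ∎

**Lemma 3 (Two priors).** *Let $\mu_0,\mu_1$ be priors whose induced data laws are within $0.1$ in total variation. Let $\psi$ be a real parameter, and let $|m_0-m_1|\ge4\Delta$. Suppose that, for $t=0,1$,*
$$\mu_t(|\psi-m_t|\le\Delta)\ge0.9\qquad\text{and}\qquad\mu_t(\mathcal M)\ge0.9.$$
*Then, under $(\mu_0+\mu_1)/2$, every estimator satisfies $\mathbb E[|\widehat\psi-\psi|1_{\mathcal M}]\ge\Delta/4$.*

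*Proof.* The test that selects the $m_t$ nearest to $\widehat\psi$ errs with probability at least $0.45$. It is correct when $|\widehat\psi-\psi|<\Delta$ and $|\psi-m_t|\le\Delta$. Hence $\{|\widehat\psi-\psi|\ge\Delta\}\cap\mathcal M$ has probability at least $0.45-0.1-0.1$. ∎

**Lemma 4 (Moment matching).** *For each integer $J\ge2$, there are laws $\nu_0,\nu_1$ of $x\in[0,1]$ under which $\mathbb Ex^{2m}$ agrees for $2\le m\le J$, while $\mathbb Ex^2$ differs by at least $J^{-2}$.*

*Proof.* Markov's polynomial inequality gives $|g'(0)|\le2J^2\sup_{[0,1]}|g|$ when $\deg g\le J$. Thus $t$ has uniform distance at least $1/(2J^2)$ from $\operatorname{span}\{1,t^2,\dots,t^J\}$ on $[0,1]$. By Hahn–Banach and Riesz representation, a signed measure of norm one annihilates this span and integrates $t$ to at least $1/(2J^2)$. Double its positive and negative parts and put $x=\sqrt t$. ∎

## B. Proofs of Theorem 1 and Proposition 1

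We choose a small constant $c_0\le1/32$, then a small constant $\kappa\le1/16$, and then a large constant $d_0$. It suffices to prove each term of (3) separately.

For the last two terms, put $d=\lfloor c_0r_*\rfloor$. If $d<d_0$, they are $O(N^{-1/2})$ and follow from the first term. Assume therefore that $d\ge d_0$. We use model (4) with
$$s^4NM\le\kappa^2,\qquad\tau=ds^2.$$
Since $d\le(NM)^{1/4}$,
$$|L_{ij}|\le ds\le\tfrac14,\qquad\tau_j\le\tau\le\tfrac1{16},\qquad\tau^2\sqrt{NM}\le\kappa^2. \tag{5}$$

### B.1. The contribution of one factor

Fix $k\in[d]$ and condition on the signs and magnitudes of all other factors. Write
$$b_j=sx_{jk},\qquad L_{ij}=L^0_{ij}+b_ju_{ik}v_{jk},\qquad\tau_j=\tau^0_j+b_j^2.$$
Put $\chi_{ij}=\tau_j^0-(L^0_{ij})^2$. The fourth moment bound for sums of signs gives $\mathbb E\chi_{ij}^2\le2\tau^2$, where the expectation is over the other factors.

Let $\mathbb Q$ be the product law of the data when $b=0$. Function norms below are taken under $\mathbb Q$.

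The pair $(a_{ij},y_{ij})$ takes three values. The probabilities of $(0,0)$ and $(1,1)$ are
$$\frac{1-L^0_{ij}}2-u_{ik}v_{jk}\frac{b_j}2$$
and
$$\frac{1-(L^0_{ij})^2}{8(1-\tau^0_j)}+\frac{b_j^2\chi_{ij}}{8(1-\tau_j^0)(1-\tau_j^0-b_j^2)}-u_{ik}v_{jk}\frac{b_jL^0_{ij}}{4(1-\tau_j^0-b_j^2)}.$$
By (5), all three probabilities are at least $1/10$ at $b=0$. The likelihood ratio of cell $e=(i,j)$ can therefore be written as
$$1+\delta_e+u_{ik}v_{jk}\phi_e,$$
where $\delta_e$ and $\phi_e$ are functions of that cell with mean zero under $\mathbb Q$.

These functions extend analytically to a neighborhood of the complex disc $|b_j|\le2s$. On this disc, $\delta_e$ is even in $b_j$, $\phi_e$ is odd, and
$$|\delta_e|\le Cs^2|\chi_e|,\qquad|\phi_e|\le Cs. \tag{6}$$
Independence under $\mathbb Q$ gives, for any set $S$ of cells,
$$\Big\|\prod_{e\in S}(1+\delta_e)-1\Big\|_2^2=\prod_{e\in S}(1+\|\delta_e\|_2^2)-1\le Cs^4\sum_{e\in S}\chi_e^2. \tag{7}$$

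View cells as edges of the complete bipartite graph on units and outcomes. Let $\mathcal H$ consist of the edge sets in which every vertex has even degree. Averaging over the signs of factor $k$ gives the density
$$f_b=\sum_{H\in\mathcal H}f_H,\qquad f_H=\prod_{e\in H}\phi_e\prod_{e\notin H}(1+\delta_e).$$
Let $\mathcal H_j$ contain the members of $\mathcal H$ that have an edge at outcome $j$.

**Lemma 5 (Even subgraphs).** *For sufficiently small $\kappa$ and all complex $b$ with $\max_j|b_j|\le2s$,*
$$\Big\|\sum_{H\in\mathcal H_j}f_H\Big\|_2\le Cs^4N\sqrt M,\qquad\Big\|\sum_{H\in\mathcal H\setminus\{\emptyset\}}f_H\Big\|_2\le Cs^4NM\le1.$$

*Proof.* For $t_0,t_1\in\mathbb C$,
$$\|t_0(1+\delta_e)+t_1\phi_e\|_2^2\le(1+2\|\delta_e\|_2^2)|t_0|^2+2\|\phi_e\|_2^2|t_1|^2.$$
Thus the Gram matrix of $(1+\delta_e,\phi_e)$ is dominated by a diagonal matrix. The Gram matrix of the $f_H$, indexed by all edge sets, is the Kronecker product of these $2\times2$ matrices. Kronecker products preserve the order of positive semidefinite matrices. By (6), every family $\mathcal H'$ therefore satisfies
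$$\Big\|\sum_{H\in\mathcal H'}f_H\Big\|_2^2\le e^{Cs^4NM}\sum_{H\in\mathcal H'}(Cs^2)^{|H|}.$$

Every member of $\mathcal H_j$ is an edge-disjoint union of cycles, one of which passes through $j$. There are at most $(NM)^m$ cycles of length $2m$, and at most $(NM)^m/M$ pass through $j$. Put
$$\Sigma=\sum_{m\ge2}(NM)^m(Cs^2)^{2m}\le C(s^4NM)^2.$$
Then
$$\sum_{H\in\mathcal H_j}(Cs^2)^{|H|}\le\frac{\Sigma}{M}\prod_{\text{cycles }O}\big(1+(Cs^2)^{|O|}\big)\le\frac{\Sigma e^\Sigma}M .$$
This proves the first bound. Summing the last inequality over $j$ proves the second. ∎

### B.2. Membership in the classes

The priors below have $x_{jk}=\omega_jx_k$, with $\omega_j\in\{1/2,1\}$ and with magnitudes independent of the signs. Assumptions 1 and 2 hold by (5).

Since $\gamma_2$ is a norm and $\gamma_2(L)\le ds\le1/4$, we have $\gamma_2(P)\le5/8$ and $\gamma_2(\Theta^{(1)})\le1/3$. Every draw therefore belongs to $\mathcal B$.

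For $\mathcal M(r)$, let $V$ have rows $(1,\omega_jv_{j1},\dots,\omega_jv_{jd})$. Its columns span a space containing the rows of $P$. Condition on $\omega$ and multiply each row of $V$ by an independent sign. This leaves $V^\top V$ unchanged and makes the entries independent and centered.

Now $\mathbb EV^\top V\succeq(M/4)I$ and $d\le c_0M$. For small $c_0$, Lemma 1 and Markov's inequality give $V^\top V\succeq(M/8)I$ with probability at least $0.9$.

For $\Theta^{(1)}$, multiply row $j$ of $V$ by $(1-\tau_j)^{-1}\in[1,16/15]$. On the same event, both projectors have diagonal at most $16(d+1)/M\le r/M$. Thus the draw belongs to $\mathcal M(r)$ with probability at least $0.9$, for every $\omega$.

### B.3. The third term

If $d<\sqrt M$, this term is $O(N^{-1/2})$. Otherwise set
$$s^2=\kappa(dN\sqrt M)^{-1/2},$$
which satisfies $s^4NM\le\kappa^2$. Let $x_{jk}=\omega_j$, where the $\omega_j$ are independent and uniform on $\{1/2,1\}$.

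Fix $j$. Let $\mu_0,\mu_1$ be this prior conditioned on the two values of $\omega_j$. Given the remaining $\omega$'s, pass from $\mu_0$ to $\mu_1$ by changing $x_{j1},\dots,x_{jd}$ one at a time.

At step $k$, condition as in B.1. Let $f^-$ be the density with $b_j=0$ and the other coordinates of $b$ unchanged. It does not depend on the observations in column $j$, and
$$f_b=f^-\prod_i(1+\delta_{ij})+\sum_{H\in\mathcal H_j}f_H.$$
Independence under $\mathbb Q$, (7) and Lemma 5 give
$$\|f_b-f^-\|_1\le Cs^2\Big(\sum_i\chi_{ij}^2\Big)^{1/2}+Cs^4N\sqrt M.$$
This holds at both values of $b_j$. Average over the conditioning and sum over the $d$ steps. By (5), the total variation distance between the two data laws is at most
$$C\big(\tau^2\sqrt N+ds^4N\sqrt M\big)\le C\kappa^2\le0.1.$$

Next, with $\bar L_j=N^{-1}\sum_iL_{ij}$,
$$\mathrm{ATE}_j=\frac{1-\bar L_j}{4(1-\omega_j^2\tau)},\qquad\mathbb E\bar L_j^2\le\frac\tau N.$$
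The two centers $1/(4(1-\omega_j^2\tau))$ differ by at least $3\tau/16$. The inequalities $\sqrt M\le d\le(NM)^{1/4}$ imply $N\ge d^2$ and $N\tau\ge\kappa\sqrt N\ge\kappa d_0$. For large $d_0$, Chebyshev's inequality verifies Lemma 3 with $\Delta=\tau/24$.

The mixture $(\mu_0+\mu_1)/2$ is the same for every $j$. Averaging over $j$ therefore gives
$$\mathfrak R\ge\frac\tau{96}=\frac\kappa{96}\Big(\frac d{N\sqrt M}\Big)^{1/2}.$$

### B.4. The fourth term

Set $s^2=\kappa/\sqrt{NM}$ and $J=\lceil\log_4(20d)\rceil$. Under $\mu_t$, let $x_{jk}=x_k$, with $x_1,\dots,x_d$ drawn independently from the law $\nu_t$ of Lemma 4. Change these laws one factor at a time.

In B.1, take $b_j=sx$ for every $j$, and put $F(x)=\sum_{H\in\mathcal H\setminus\{\emptyset\}}f_H$. Each such $H$ has an even number of edges, at least four. Hence
$$F(x)=\sum_{m\ge2}F_mx^{2m}.$$
Lemma 5 and Cauchy's estimate on $|x|=2$ give $\|F_m\|_2\le4^{-m}$. The averages of $F$ under $\nu_0$ and $\nu_1$ thus differ in norm by at most $4^{-J}$.

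Apply (7) to $f_\emptyset$, average over the conditioning, and sum over the factors. The total variation distance is at most
$$d4^{-J}+C\tau^2\sqrt{NM}\le0.1.$$

Let $\psi=M^{-1}\sum_j\mathrm{ATE}_j$. Averaging the estimates gives an estimator of $\psi$ whose error is at most the average absolute error. With $\bar L$ the mean entry of $L$,
$$\psi=\frac{1-\bar L}{4(1-s^2\sum_kx_k^2)}.$$
The centers $m_t=1/(4(1-\tau\mathbb E_{\nu_t}x^2))$ differ by at least $\tau/(4J^2)$. Also,
$$\mathbb E_{\mu_t}(\psi-m_t)^2\le C\Big(ds^4+\frac{ds^2}{NM}\Big)\le\frac{C\tau^2}{\kappa d}.$$
For large $d_0$, Lemma 3 applies with $\Delta=\tau/(16J^2)$ and gives the fourth term.

### B.5. The first two terms

**The term $N^{-1/2}$.** Take $p_{ij}=1/2$, $y^{(0)}_{ij}=0$ and $y^{(1)}_{ij}\sim\mathcal N(v_j/(10\sqrt N),1)$, with independent signs $v_j$. These models lie in $\mathcal M(1)\cap\mathcal B$. Flipping $v_j$ changes the data law by at most $0.1$ in total variation. Apply Lemma 3 to each $j$ and average.

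**A family matching an unconfounded model.** Let $L_{ij}=\pm s$ on the first $n_0$ rows and $L_{ij}=0$ elsewhere, with $s\le1/4$. Use Bernoulli treated outcomes and zero control outcomes, with
$$p_{ij}=\frac{1+L_{ij}}2,\qquad\theta^{(1)}_{ij}=\frac1{8p_{ij}}=\frac{1-L_{ij}}{4(1-L_{ij}^2)}. \tag{8}$$
The three cell probabilities are $(1-p_{ij},\,p_{ij}-1/8,\,1/8)$, which are affine in $L_{ij}$. If the signs are independent and uniform, the mixture data law is exactly that of the model $L=0$.

The model $L=0$ has $\psi=1/4$. With $\bar L$ now denoting the mean over the first $n_0$ rows, model (8) has
$$\psi=\frac14+\frac{n_0}N\cdot\frac{s^2-\bar L}{4(1-s^2)}. \tag{9}$$

**The term $\min\{1,r/N\}$.** We may assume $c_0r\ge d_0$, so that $M$ is large. Take $s=1/4$ and $n_0=\min\{N,\lfloor c_0r\rfloor\}$. All rows lie in the span of the constant vector and $n_0$ random sign vectors. The argument of B.2 gives membership in $\mathcal M(r)$ with probability at least $0.9$. Since $\mathbb E\bar L^2\le1/M$, Lemma 3 applies with $\Delta=n_0/(240N)$.

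**The term $1/M$ for $\mathcal B$.** Take $n_0=N$ and $s=1/(4\sqrt M)$. The factorization $L=LI$ gives $\gamma_2(L)\le1/4$, so every draw is in $\mathcal B$. An estimator has the same expectation under the mixture and under $L=0$. By (9), the sum of its two absolute risks is at least $s^2/4$. This completes the proof of Theorem 1. ∎

### B.6. Proof of Proposition 1

Divide the outcomes into $d=\lfloor r/2\rfloor\ge2$ clusters, with sizes between $M/(2d)$ and $2M/d$. Use (8) with $n_0=N$, $s^2=d/(16M)$ and $L_{ij}=su_{i,k(j)}$, where $k(j)$ is the cluster of $j$. Rows are constant within clusters, so every draw lies in $\mathcal M(r)$.

Construct a second model by treating the signs $u_{ik}$ as noise. Generate the observed data from the mixture above. When $a_{ij}=0$, draw the unobserved $y^{(1)}_{ij}$ independently from $\mathrm{Bernoulli}(1/4)$.

Under the mixture, $\mathbb P(y_{ij}=1\mid a_{ij}=1)=1/4$. The second model therefore satisfies Assumption 2(a), with $p_{ij}=1/2$ and $\theta^{(1)}_{ij}=1/4$. Its noise is independent across units and clusters.

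Within a cluster, distinct treatments have covariance $s^2/4$, and these covariances sum to less than one. The variables $a_{ij}y_{ij}$ are uncorrelated, and $(1-a_{ij})y_{ij}=0$. The second model thus belongs to $\mathcal W(r)$.

The two data laws coincide. By (9), the sum of the two risks is at least $s^2/4\ge cr/M$. ∎

## C. Proof of Theorem 2

### C.1. Guarantee for Flat-PCA

**Lemma 6.** *Let $X=T_0+R+D+\zeta$ and $X'=T_0+R'+D'+\zeta'$ have at most $N$ rows and $M$ columns. Assume the following.*

*(i) $T_0,R,R'$ are nonrandom, and $T_0\Pi=T_0$ for a projector $\Pi$ with diagonal at most $h\le1/12$.*

*(ii) All rows of $D$ and $D'$ are mutually independent. Their entries are centered, with variances at most $Ch$.*

*(iii) Given a $\sigma$-field $\mathcal G$ for which $D,D'$ are measurable, $\zeta,\zeta'$ satisfy the conditions of Lemma 1.*

*Then $\widehat\Pi=\texttt{Flat-PCA}(X,X',h)$ has diagonal at most $4h$, and*
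$$\mathbb E\|T_0(I-\widehat\Pi)\|_F^2\le C\big[\|R\|_F^2+\|R'\|_F^2+hM(\sqrt{NM}+M)\big]. \tag{10}$$

*Proof.* By construction, $\widehat\Pi\preceq2\widehat Q$ and $I-\widehat\Pi\preceq2(I-\widehat Q)$. The first inequality proves the diagonal bound.

**A feasible comparison.** Let $S$ be the entrywise square of $I-\Pi$. Since $\sum_k\Pi_{jk}^2=\Pi_{jj}$, every absolute row sum of $I-S$ is at most $3h\le1/4$. Put $g_j=2h-\Pi_{jj}\in[h,2h]$. A Neumann series shows that $St=g$ has a solution with $\|t-g\|_\infty\le2h/3$. In particular, $0\le t_j\le1$. Hence
$$Q^\circ=\Pi+(I-\Pi)\operatorname{diag}(t)(I-\Pi)$$
is feasible, and $T_0Q^\circ=T_0$.

The matrix $\Delta=\widehat Q-Q^\circ$ has zero diagonal and satisfies
$$\|\Delta\|\le1,\qquad\|\Delta\|_*\le4hM,\qquad\|\Delta\|_F\le2\sqrt{hM}.$$

**The basic inequality.** Put $Z=X-T_0$, $Z'=X'-T_0$ and $\ell^2=\operatorname{tr}(T_0(I-\widehat Q)T_0^\top)$. Then $\|T_0\Delta\|_F\le\ell$. Let $\Pi_0$ project onto the column space of $T_0$, which has dimension at most $hM$. Optimality gives
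$$0\le\operatorname{tr}(\Delta X^\top X')\le-\ell^2+\ell\,\|\Pi_0(Z+Z')\|_F+\operatorname{tr}(\Delta Z^\top Z').$$
Consequently,
$$\|T_0(I-\widehat\Pi)\|_F^2\le2\ell^2\le2\|\Pi_0(Z+Z')\|_F^2+4\operatorname{tr}(\Delta Z^\top Z'). \tag{11}$$

**Expectations.** Let $\xi=D+\zeta$ and $\xi'=D'+\zeta'$. The rows of $\xi$ are centered and uncorrelated, with expected squared norms at most $CM$. For every nonrandom $G$, it follows that
$$\mathbb E\|G^\top\xi\|_F^2\le CM\|G\|_F^2. \tag{12}$$
The same bound holds for $\xi'$ given $D$, and for $\zeta$ given $\mathcal G$. Taking $G=\Pi_0$ bounds the expectation of the first term of (11) by the right side of (10).

For the second term, write
$$Z^\top Z'=R^\top R'+\big[(R+D)^\top\xi'+\xi^\top R'+\zeta^\top D'\big]+\zeta^\top\zeta'.$$
The first part contributes at most $\|R\|_F\|R'\|_F$. By (12) and the bound on $\|\Delta\|_F$, the bracket contributes in expectation at most
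$$C\sqrt{hM}\sqrt M\big(\|R\|_F+\|R'\|_F+\sqrt{NMh}\big).$$
Finally, $\mathbb E[\zeta^\top\zeta'\mid\mathcal G]$ is diagonal and hence orthogonal to $\Delta$. By Lemma 1 and the bound on $\|\Delta\|_*$, the last part contributes in expectation at most $ChM(\sqrt{NM}+M)$. These three bounds give (10). ∎

### C.2. The weights

Fix the labeling in Section 3.2 and the treated arm, and omit the superscript $(1)$. Let $\mathbb E_1$ condition on both partitions and the data in $\mathcal R_1$. Let $\mathbb E_2$ condition also on the data in $\mathcal R_2$.

Choose $M_0$ so that $4h/q\le1/12$. Since $r\le M\le e^{1/\sqrt h}$,
$$4re^{-q/(16h)}\le Ch^K. \tag{13}$$

Let $\Pi$ be the projector for $P$ in Assumption 3. Apply Lemma 6 on $\mathcal R_1$ with
$$T_0=(P\Pi)_{\mathcal R_1},\quad R=R'=(P-P\Pi)_{\mathcal R_1},\quad D=D'=0,\quad\zeta=\zeta'=(A-P)_{\mathcal R_1}.$$
Lemma 2(b), with $G=P\Pi$, $\beta=M$ and $q_0=1/3$, extends the bound to all rows at an additional cost of $CrM$. Thus
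$$\mathbb E\|P(I-\widehat\Pi)\|_F^2\le CNM\,\mathrm{Err}.$$

The matrix $\widehat V$ is independent of the outcome partition and has squared row norms at most $4h$. By Lemma 2(a) and (13), the eigenvalue condition in Step 1 fails with probability at most $Ch^K$. When it holds, $(P\widehat\Pi)_{\cdot,\mathcal C_l}G_l=P\widehat\Pi$. In either case, $\|G_l\|\le C$, and the columns of $G_l$ have squared norms at most $Ch$.

Put $\bar P^{[l]}=P_{\cdot,\mathcal C_l}G_l$ and $e_{ij}=h^{K/2}+\sum_l|\bar p^{[l]}_{ij}-p_{ij}|$. The preceding bounds give
$$\mathbb E\sum_{i,j}e_{ij}^2\le CNM\,\mathrm{Err}. \tag{14}$$

Fix $i\notin\mathcal R_1$, $j\in\mathcal C_0$ and $l$, and suppress these indices. Let $\check p$ be the estimate before truncation. Under $\mathbb E_1$, the variable $\check p-\bar p$ is centered and has subGaussian norm at most $C\sqrt h$. Truncation gives
$$|\widehat p-p|\le\min\{1,|\bar p-p|\}+|\check p-\bar p|$$
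and
$$|\widehat p-\check p|\le(|\check p-p|-\lambda/2)_+\le|\bar p-p|+C|\check p-\bar p|^K.$$
It also cannot increase variance. Hence
$$|\mathbb E_1\widehat p-p|+\mathbb E_1|\widehat p-p|^K\le Ce_{ij},\qquad\operatorname{Var}_1(\widehat p)\le Ch.$$

On $[\lambda/2,1]^K$, the function $W$ is bounded and Lipschitz. It is affine in each argument after the first, and
$$1-pW(x,p,\dots,p)=(1-p/x)^K.$$
Its arguments in Step 2 are conditionally independent. We may therefore replace all but the first by their conditional means when taking expectations. For $w=\widetilde w$ or $w=\widehat w$, this yields
$$|1-p_{ij}\mathbb E_1w_{ij}|\le Ce_{ij},\qquad\operatorname{Var}_1(w_{ij})\le Ch,\qquad|w_{ij}|\le C. \tag{15}$$

### C.3. The mean outcomes

Write $\Theta_0=\Theta_{\cdot,\mathcal C_0}$. On rows outside $\mathcal R_1$, decompose $X=\Theta_0+B+D+\zeta$, where
$$B_{ij}=\theta_{ij}(p_{ij}\mathbb E_1\widetilde w_{ij}-1),\qquad D_{ij}=\theta_{ij}p_{ij}(\widetilde w_{ij}-\mathbb E_1\widetilde w_{ij}),\qquad\zeta_{ij}=\widetilde w_{ij}(a_{ij}y_{ij}-p_{ij}\theta_{ij}).$$
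Decompose $X'$ in the same way using $\widehat w$. By (14) and (15),
$$\mathbb E\big(\|B\|_F^2+\|B'\|_F^2\big)\le CNM\,\mathrm{Err}.$$

The two weights use disjoint groups of outcomes, and neither uses the current row's data in $\mathcal C_0$. Conditions (ii) and (iii) of Lemma 6 therefore hold under $\mathbb E_1$, with $\mathcal G$ generated by the treatments outside $\mathcal C_0$.

Now let $\Pi=VV^\top$, with $V^\top V=I$, be the projector for $\Theta$ in Assumption 3. If $V_{\mathcal C_0}^\top V_{\mathcal C_0}\succeq(q/4)I$, put $T_0=(\Theta\Pi)_{\cdot,\mathcal C_0}$. The projector onto the columns of $V_{\mathcal C_0}$ then has diagonal at most $4h/q$. Otherwise put $T_0=0$. Lemma 2(a) and (13) give
$$\mathbb E\|\Theta_0-T_0\|_F^2\le CNM\,\mathrm{Err}.$$

Apply Lemma 6 on $\mathcal R_2$, with $4h/q$ in place of $h$, $R=\Theta_0-T_0+B$ and $R'=\Theta_0-T_0+B'$. Since $T_0$ is independent of the unit partition, Lemma 2(b) again extends the bound to all rows:
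$$\mathbb E\|\Theta_0(I-\widetilde\Pi)\|_F^2\le CNM\,\mathrm{Err}.$$

Step 4 can be written as $\widehat\Theta=X\Gamma$, where
$$\Gamma=I-(I-\widetilde\Pi)\Lambda,\qquad\Lambda=\operatorname{diag}\big((1-\widetilde\Pi_{jj})^{-1}\big).$$
Because $\widetilde\Pi_{jj}\le16h/q\le1/3$, we have $\|\Lambda\|+\|\Gamma\|\le C$ and $\|\Gamma\|_F^2\le ChM$. On $\mathcal R_3$,
$$\widehat\Theta-\Theta_0=\big[-\Theta_0(I-\widetilde\Pi)\Lambda+B\Gamma\big]+D\Gamma+\zeta\Gamma.$$
Under $\mathbb E_2$, the bracket is fixed and the other two terms are centered. Their expected squared Frobenius norms are at most $\|\Gamma\|^2\mathbb E_2\|D\|_F^2$ and $CN\|\Gamma\|_F^2$, respectively. Summing over $\mathcal R_3\times\mathcal C_0$ gives
$$\mathbb E\sum(\mathbb E_2\widehat\theta_{ij}-\theta_{ij})^2\le CNM\,\mathrm{Err},\qquad\mathbb E\sum\operatorname{Var}_2(\widehat\theta_{ij})\le CNMh. \tag{16}$$

### C.4. The doubly robust remainder

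For $(i,j)\in\mathcal R_3\times\mathcal C_0$, the treated arm contributes the remainder
$$\mathbb T_{ij}=(\widehat\theta_{ij}-\theta_{ij})(1-\widehat w_{ij}a_{ij})+(\widehat w_{ij}-p_{ij}^{-1})a_{ij}\varepsilon_{ij}.$$
Under $\mathbb E_2$, the three objects $\widehat\theta_{ij}$, $\widehat w_{ij}$ and $(a_{ij},\varepsilon_{ij})$ depend on disjoint entries of row $i$. Therefore
$$\mathbb E_2\mathbb T_{ij}=(\mathbb E_2\widehat\theta_{ij}-\theta_{ij})(1-p_{ij}\mathbb E_1\widehat w_{ij}).$$
Cauchy–Schwarz and (14)–(16) give
$$\mathbb E\sum|\mathbb E_2\mathbb T_{ij}|\le CNM\,\mathrm{Err},\qquad\mathbb E\sum\mathbb T_{ij}^2\le CNM(\mathrm{Err}+h).$$

For fixed $j$, the remainders are conditionally independent across $i\in\mathcal R_3$. Consequently,
$$\mathbb E\,\frac1M\sum_{j\in\mathcal C_0}\Big|\frac1N\sum_{i\in\mathcal R_3}\mathbb T_{ij}\Big|\le C\,\mathrm{Err}+C\sqrt{\frac{\mathrm{Err}+h}N}\le C\,\mathrm{Err}.$$
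The last step uses $1/N\le\mathrm{Err}$ and $\sqrt{h/N}\le r/\sqrt{NM}$.

The same proof applies to the control arm after complementing treatments and propensities. Summing over both arms and the $3(2K+1)$ labelings proves Theorem 2. ∎

Equations (14)–(16) also give a bound needed for the variance estimate:
$$\frac1{NM}\sum_{i,j}\mathbb E(\widehat z_{ij}-z_{ij})^2\le C(\mathrm{Err}+h). \tag{17}$$

## D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

Suppose $r=O(\sqrt{\min\{N,M\}})$ and take $K>1/\alpha$. Then $(r/M)^K=o(N^{-1/2})$, so $\mathrm{Err}=O(N^{-1/2})$. Theorem 2 and $\mathbb E|\bar z_j|\le CN^{-1/2}$ prove sufficiency in (a).

For necessity, pass to a subsequence on which $r/\sqrt{\min\{N,M\}}\to\infty$ and $N/M$ is either bounded or divergent. If it is bounded, then $r/\sqrt N\to\infty$, and the second term of (3) gives $\sqrt N\,\mathfrak R\to\infty$. If it diverges, then
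$$r_*/\sqrt M=\min\{r/\sqrt M,(N/M)^{1/4}\}\to\infty,$$
and the third term gives the same conclusion.

In (b), $\sqrt N\,\mathrm{Err}\to0$ and $h\to0$. Apply Markov's inequality over $j$ to Theorem 2 and (17). Outside a deterministic set of $o(M)$ outcomes, uniformly in $j$,
$$\sqrt N\,\mathbb E\big|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j-\bar z_j\big|\to0,\qquad\frac1N\sum_i\mathbb E(\widehat z_{ij}-z_{ij})^2\to0.$$
The $z_{ij}$ are independent and centered, with bounded fourth moments. Lyapunov's theorem gives $\sqrt N\bar z_j/\bar\sigma_j\to\mathcal N(0,1)$ in distribution. Chebyshev's inequality and the triangle inequality give $\widehat\sigma_j-\bar\sigma_j\to0$ in probability. Slutsky's theorem completes the proof. ∎

### D.2. Proof of Corollary 2

Write $T=UV^\top$ with $\|U\|_{2,\infty}\le2\bar\gamma$ and $\|V\|_{2,\infty}\le1$. Let $\Pi$ project onto the eigenvectors of $VV^\top$ with eigenvalue at least $M/r$. Then $\Pi\preceq(r/M)VV^\top$, so $\Pi_{jj}\le r/M$. Also,
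$$\|T(I-\Pi)\|_F^2\le\|U\|_F^2\,\frac Mr\le\frac{4\bar\gamma^2NM}r.$$
Thus $\mathcal B\subseteq\mathcal M(r,4\bar\gamma^2/r)$ for every $r\ge1$.

Theorem 2, with $K\ge1/\alpha$ and
$$r=\min\big\{(N\min\{N,M\})^{1/4},\,M^{1-\alpha}\big\},$$
gives the upper bound. Theorem 1 gives the lower bound.

If $M=\Omega(N)$, the upper bound with $\alpha=1/2$ is $O(N^{-1/2})$. Conversely, the third term of (3) gives $\sqrt N\,\mathfrak R(\mathcal B)\ge c(N/M)^{1/8}$, which is bounded only if $M=\Omega(N)$. ∎
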